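# NOTE ON UNIVERSAL SEQUENCES OF INTEGRAL BASES OF A PAIR OF POLYMATROIDS

Claude

*Autonomous unpublished manuscript*

**Abstract** This note gives an exact integral counterpart of the universal pair of bases of two polymatroids.

A universal pair solves the intersection problem for all positive multiples of the two rank functions at once. K. Murota identified it with the nearest pair and the lexico-optimal pair of bases, and noted that his theorem does not extend to integral bases.

We replace each base by a sequence of bases and prove the following for any two integral polymatroids.

- (1) There are two periodic sequences of integral bases such that, for all $k$ and $l$, the sum of the first $k$ terms of one and the sum of the first $l$ terms of the other overlap as much as possible.
- (2) The period may have to be exponentially long. Nevertheless, given rank oracles, the $k$-th terms and partial sums of one such pair of sequences can be computed in time polynomial in the number of elements and in the logarithms of $k$ and of the ranks.

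The construction runs the Euclidean algorithm on the two base polyhedra.

## 1. Introduction

M. Nakamura and M. Iri [15], [16] studied the following family of problems. Let $(E,\rho_1)$ and $(E,\rho_2)$ be polymatroids, and write $P(\rho)$ and $B(\rho)$ for the sets of independent vectors and of bases. For positive numbers $k,l$ consider

**Problem I$(k,l)$**: Maximize $w(E)$ subject to $w\in P(k\rho_1)\cap P(l\rho_2)$.

There are bases $x\in B(\rho_1)$ and $y\in B(\rho_2)$, called a *universal pair*, such that the componentwise minimum $kx\wedge ly$ solves I$(k,l)$ for all $k,l$. Murota [14] showed that, when all bases are positive, the universal pairs are exactly the minimizers of any smooth strictly convex $f$-divergence, and exactly the lexico-optimal pairs. See [2] for a recent treatment and applications.

As Remark 2 of [14] points out, the integer versions are not covered. In fact there may be no integral universal pair. Let $E=\{1,2,3,4\}$. Let the first matroid have the bases $13,14,23,24$ and the second the bases $124,134$. The optimal value of I$(3,2)$ is 6, so a universal pair satisfies $3x=2y$, which no integral bases do.

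Now read the periodic word
$$1\,4\,2\,3\,1\,4\;\;1\,4\,2\,3\,1\,4\;\cdots$$
in two ways. Taken two letters at a time, it lists bases $14,23,14,\dots$ of the first matroid. Taken three at a time, it lists bases $142,314,\dots$ of the second. The first $k$ bases of one list and the first $l$ of the other have $\min(2k,3l)$ letters in common, which is optimal for every $k$ and $l$.

This suggests a definition. For sequences of integral bases $x_1,x_2,\ldots\in B(\rho_1)$ and $y_1,y_2,\ldots\in B(\rho_2)$, put
$$X_k=x_1+\cdots+x_k,\qquad Y_l=y_1+\cdots+y_l .$$
We call the sequences *universal* if $X_k\wedge Y_l$ solves I$(k,l)$ for all positive integers $k,l$. Thus $X_k$ must be chosen without knowing $l$, $Y_l$ must be chosen without knowing $k$, and no base once chosen may be revised.

**Problem S1**: Decide which pairs of integral polymatroids have universal sequences.

**Problem S2**: Given $k$ in binary, compute the $k$-th terms and partial sums of one fixed pair of universal sequences.

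This note shows that universal sequences always exist and that S2 is solvable in polynomial time. Most of the work lies in S2. We form successive "remainders" of the two base polyhedra, as in the Euclidean algorithm. The recursion defining their rank functions branches exponentially, and the key step (Lemma 2) collapses it to one submodular function minimization.

Earlier results give either integrality or simultaneous optimality. Edmonds' theorem [4] gives an integral solution of I$(k,l)$ for each integer pair $(k,l)$ separately. The parametric theory [10], [15], [16] gives nested optimal dual sets, but its simultaneous primal solution is fractional. Frank and Murota [5], [6] treat integral lexicographic optimization over one fixed base polyhedron or submodular flow polyhedron.

The closest result we know concerns a single matroid. By Dias da Silva's theorem on the rank partition [3], a matroid has a sequence of bases whose first $k$ members cover as many elements as possible, for every $k$. This is the case of our existence statement in which $\rho_1$ is a matroid, $\rho_2$ is the free matroid and $l=1$. Words whose segments are bases of a single matroid appear in the cyclic ordering problem [9], [11], where all windows of one length are constrained.

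## 2. Result

We write $\chi_S$ for the characteristic vector of $S\subseteq E$ and put $\mathbf 1=\chi_E$. The functions $\rho_1,\rho_2$ are integer-valued and given by evaluation oracles. We assume $\rho_1(E),\rho_2(E)>0$, since otherwise any sequences of integral bases are universal. Put $R=\rho_1(E)+\rho_2(E)$.

We use the following known facts; see [7], [17] for (F1) and (F2), and [7], [15], [16] for (F3).

**(F1)** An *integral base polyhedron* is a set
$$C=\{w\in\mathbf R^E\mid w(S)\le\sigma(S)\ (S\subseteq E),\ w(E)=\sigma(E)\},$$
where the rank function $\sigma$ is integer-valued and submodular with $\sigma(\emptyset)=0$. For any chain of sets, some $w\in C$ satisfies $w(S)=\sigma(S)$ on the whole chain. The class is closed under Minkowski sums, negation, integral translation, passage to a face, and nonempty intersection with an integral box. If $\{w\in C\mid w\ge0\}$ is nonempty, its rank function is $\min_{T\supseteq S}\sigma(T)$. An integral vector in a sum of integral polymatroids is a sum of integral vectors of the summands.

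**(F2)** A nonempty intersection of two integral base polyhedra has integral vertices [4], and a vertex can be found in polynomial time. A submodular function can be minimized in polynomial time over a ring family given by implications between elements. We fix deterministic algorithms for these tasks, so that the same question always receives the same answer.

**(F3)** (Principal partition.) One can find in polynomial time a chain $\emptyset=S_0\subset\cdots\subset S_p=E$ with the following properties. Put $E_s=S_s-S_{s-1}$. Let $B_1^s$ and $B_2^s$ be the base polyhedra on $E_s$ with rank functions
$$A\mapsto\rho_1(S_{s-1}\cup A)-\rho_1(S_{s-1}),\qquad A\mapsto\rho_2((E-S_s)\cup A)-\rho_2(E-S_s),$$
and let $a_s,b_s$ be their total ranks. Then $a_s+b_s>0$,
$$0\le a_1/b_1<\cdots<a_p/b_p\le\infty,$$
and there is a probability vector $z_s$ on $E_s$ with
$$a_sz_s\in B_1^s,\qquad b_sz_s\in B_2^s. \tag{2.1}$$

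The chain consists of $\emptyset$, $E$ and the smallest minimizers of $\rho_1(S)+c\rho_2(E-S)$ for $c>0$; a last block with both ranks zero is joined to its predecessor. The bases of $\rho_1$ that are tight on every $S_s$ are exactly the direct sums of members of the $B_1^s$. The same holds for $\rho_2$, the sets $E-S_s$ and the $B_2^s$.

A *word* is an infinite sequence of elements. The *content* of a finite string is the vector counting its letters. The $j$-th *$r$-segment* of a word consists of the positions in the interval $((j-1)r,jr]$.

**Theorem 1.** For sequences $(x_k)$, $(y_l)$ of integral bases of two integral polymatroids, the following three conditions are equivalent.

- (a) The sequences are universal.
- (b) For all $s,k,l$, the restrictions of $x_k$ and $y_l$ to $E_s$ belong to $B_1^s$ and $B_2^s$, and either $X_k\le Y_l$ on $E_s$ or $X_k\ge Y_l$ on $E_s$.
- (c) For each $s$ there is a word over $E_s$ whose $k$-th $a_s$-segment has content $x_k|_{E_s}\in B_1^s$ and whose $l$-th $b_s$-segment has content $y_l|_{E_s}\in B_2^s$, for all $k,l$.

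**Theorem 2.** Every pair of integral polymatroids has universal sequences $(x_k)$, $(y_l)$ with the following properties.

- (i) Both sequences are periodic, and their averages over a period form a universal pair.
- (ii) A deterministic algorithm, given the rank oracles and $k$, computes $x_k,y_k,X_k,Y_k$ in time polynomial in $|E|$, $\log R$ and $\log k$.

**Proof of Theorem 1:** Let $k,l$ be positive reals. Say that $s\in\{0,\dots,p\}$ *fits* $(k,l)$ if $ka_t\le lb_t$ for $t\le s$ and $ka_t\ge lb_t$ for $t>s$. Such an $s$ exists by (F3).

Every feasible $w$ of I$(k,l)$ satisfies $w(E)\le k\rho_1(S_s)+l\rho_2(E-S_s)$. For $X\in kB(\rho_1)$ and $Y\in lB(\rho_2)$, the vector $X\wedge Y$ attains this bound if and only if
$$\begin{aligned}&X(S_s)=k\rho_1(S_s),&&Y(E-S_s)=l\rho_2(E-S_s),\\ &X\le Y\text{ on }S_s,&&X\ge Y\text{ on }E-S_s.\end{aligned}\tag{2.2}$$
Let $\bar x$ and $\bar y$ be the direct sums of the vectors $a_tz_t$ and $b_tz_t$. If $s$ fits $(k,l)$, then $(k\bar x,l\bar y)$ satisfies (2.2). Hence $(\bar x,\bar y)$ is a universal pair, and for each fitting $s$ the condition (2.2) is equivalent to the optimality of $X\wedge Y$.

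(a) $\Rightarrow$ (b): Comparability follows from (2.2). Each $s$ with $0<s<p$ fits some pair of positive integers, and hence all its multiples. So $X_k$ is tight on $S_s$ and $Y_l$ is tight on $E-S_s$ for arbitrarily large $k,l$. Every term of these sums is then tight as well.

(b) $\Rightarrow$ (a): Comparable vectors are ordered as their totals are. On $E_t$ the totals of $X_k$ and $Y_l$ are $ka_t$ and $lb_t$. This gives (2.2) for a fitting $s$.

(b) $\Leftrightarrow$ (c): Under (b), the restrictions to $E_s$ of $0$ and of all $X_k,Y_l$ form an unbounded chain of nonnegative integral vectors. Refine it to a chain whose steps are unit vectors, and read the steps as a word. Conversely, the contents of two initial strings of a word are comparable. $\square$

We turn to Theorem 2 and work on one block with $a_s,b_s>0$, which we rename $E$. We are given integral base polyhedra $C_0,C_1$ in the nonnegative orthant, of total ranks $r_0\ge r_1\ge1$, and a vector $z$ with $r_0z\in C_0$ and $r_1z\in C_1$.

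Run the Euclidean algorithm
$$r_{i+1}=r_{i-1}-q_ir_i,\qquad 0\le r_{i+1}<r_i\qquad(i=1,\dots,m),$$
ending with $r_{m+1}=0$, so that $m=O(\log R)$. Define the *remainders*
$$C_{i+1}=\{w\in C_{i-1}-q_iC_i\mid w\ge0\}, \tag{2.3}$$
where $C-qC'=\{u-qv\mid u\in C,\ v\in C'\}$. By induction $r_iz\in C_i$. Thus, by (F1), each $C_i$ is an integral base polyhedron of total rank $r_i$, and its rank function $\sigma_i$ satisfies
$$\sigma_{i+1}(S)=\min_{T\supseteq S}\{\sigma_{i-1}(T)+q_i(\sigma_i(E-T)-r_i)\}. \tag{2.4}$$
Put $\tau_i(S)=r_i-\sigma_i(E-S)=\min\{w(S)\mid w\in C_i\}$.

The first lemma iterates the multiple exchange property of Brylawski, Greene and Woodall [1], [8], [18], which is its case $n=1$. What matters here is that the exchanges can be made in bisection order.

**Lemma 1.** Let $C$ be the base polyhedron of an integral polymatroid. Let $c_0,\dots,c_n$ be nonnegative integral vectors whose sum lies in $C$, and let $v_1,\dots,v_n\in C$ be integral. Then there are nonnegative integral vectors $v_j',v_j''$ with $v_j=v_j'+v_j''$ and
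$$v_j''+c_j+v_{j+1}'\in C\qquad(j=0,\dots,n),$$
where $v_0''=v_{n+1}'=0$. For one fixed such system, any single $v_j'$ can be computed from $O(\log(n+1))$ of the vectors $v_h$ and partial sums of the $c_h$, by as many applications of (F2).

**Proof:** First let $n=1$, and let $\sigma$ be the rank function of $C$. For $h=0,1$, the integral polymatroid $\{u\ge0\mid c_h+u\in P(\sigma)\}$ has rank function $\min_{T\supseteq S}(\sigma(T)-c_h(T))$. For $T,T'\supseteq S$,
$$\begin{aligned}\sigma(T)-c_0(T)+\sigma(T')-c_1(T')&\ge\sigma(T\cap T')+\sigma(T\cup T')-(c_0+c_1)(T\cup T')\\&\ge v_1(S).\end{aligned}$$
So $v_1$ lies in the sum of these two polymatroids. By (F1), $v_1=v_1'+v_1''$ with $c_0+v_1'$ and $v_1''+c_1$ integral and independent. Their totals add up to $2\sigma(E)$, so both are bases. Such a $v_1'$ is found by (F2) in the intersection of $C-c_0$, $c_1+v_1-C$ and the box $[0,v_1]$.

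In general, suppose that $g<h$ and that $v_g'',v_h'$ have been chosen with
$$v_g''+c_g+\cdots+c_{h-1}+v_h'\in C .$$
This holds initially for $(g,h)=(0,n+1)$. If $h-g\ge2$, put $j=\lfloor(g+h)/2\rfloor$. Apply the case $n=1$ to $v_j$ and the two vectors
$$v_g''+c_g+\cdots+c_{j-1},\qquad c_j+\cdots+c_{h-1}+v_h'.$$
The same condition then holds for $(g,j)$ and for $(j,h)$, and we continue with both. To obtain a single $v_j'$, only one branch of this recursion has to be followed. $\square$

To apply Lemma 1 to a remainder we must evaluate its rank function, and (2.4) does not do so in polynomial time. Define the continuants
$$\kappa_0=\kappa_1=1,\quad\lambda_0=\lambda_1=0,\qquad\kappa_{i+1}=\kappa_{i-1}+q_i\lambda_i,\quad\lambda_{i+1}=\lambda_{i-1}+q_i\kappa_i .$$
They have $O(\log R)$ bits. Write $[i]\in\{0,1\}$ for the parity of $i$. Induction gives
$$\begin{gathered}r_i=\kappa_ir_{[i]}-\lambda_ir_{[i+1]},\qquad C_i\subseteq\kappa_iC_{[i]}-\lambda_iC_{[i+1]},\\ \kappa_i\kappa_{i+1}-\lambda_i\lambda_{i+1}=1.\end{gathered}\tag{2.5}$$

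**Lemma 2.** Let $2\le i\le m$. Put $\sigma=\sigma_{[i]}$, $\tau=\tau_{[i+1]}$ and $J=\{j\mid1\le j<i,\ [j]\ne[i]\}$. Then
$$\sigma_i(S)=\min\Big\{\sigma(T)+\sum_{j\in J}q_j\big(\lambda_j\sigma(Z_j)-\kappa_j\tau(Z_j)\big)\ \Big|\ S\subseteq T\subseteq E,\ Z_j\subseteq T\Big\}. \tag{2.6}$$
In particular, $\sigma_i$ can be evaluated in polynomial time.

**Proof:** ($\le$): By (2.3), any $w\in C_i$ can be written as $w=x-\sum_{j\in J}q_ju_j$ with $x\in C_{[i]}$ and $u_j\in C_j$. Since $w$ and the $u_j$ are nonnegative,
$$w(S)\le w(T)\le\sigma(T)-\sum_{j\in J}q_ju_j(Z_j).$$
By (2.5), $u_j(Z_j)\ge\kappa_j\tau(Z_j)-\lambda_j\sigma(Z_j)$.

($\ge$): For $\alpha,\beta\in\mathbf R^E$ put
$$H_i(\alpha,\beta)=\max\{\alpha\cdot x-\beta\cdot y\mid x\in C_{[i]},\ y\in C_{[i+1]}\}.$$
This function is sublinear and $H_{i+1}=H_{i-1}$. By (2.5),
$$H_{i+1}(\lambda_i\mathbf 1-\beta,\ \kappa_i\mathbf 1-\alpha)=H_i(\alpha,\beta)-r_i. \tag{2.7}$$

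We claim that for every $i=0,\dots,m$ and every $S$ there are *integral* vectors $\alpha,\beta$ with
$$\begin{gathered}0\le\alpha\le\kappa_i\mathbf 1,\qquad0\le\beta\le\lambda_i\mathbf 1,\\ r_{[i]}\alpha-r_{[i+1]}\beta\ge r_i\chi_S,\qquad H_i(\alpha,\beta)\le\sigma_i(S).\end{gathered}\tag{2.8}$$
For $i=0,1$ take $(\chi_S,0)$. To pass to $i+1$, let $T$ attain the minimum in (2.4). Let $(\alpha',\beta')$ serve for $(i-1,T)$ and $(\alpha'',\beta'')$ for $(i,E-T)$, and put
$$\alpha=\alpha'+q_i(\lambda_i\mathbf 1-\beta''),\qquad\beta=\beta'+q_i(\kappa_i\mathbf 1-\alpha'').$$
The bounds on $\alpha$ and $\beta$ follow from the recursion for the continuants. Next,
$$r_{[i+1]}\alpha-r_{[i]}\beta\ \ge\ r_{i-1}\chi_T+q_ir_i\chi_{E-T}-q_ir_i\mathbf 1\ =\ r_{i+1}\chi_T\ \ge\ r_{i+1}\chi_S .$$
Finally, sublinearity and (2.7) give
$$H_{i+1}(\alpha,\beta)\le\sigma_{i-1}(T)+q_i(\sigma_i(E-T)-r_i)=\sigma_{i+1}(S).$$
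This proves the claim.

Return to the given $i$ and $S$, take $\alpha,\beta$ as in (2.8), and put
$$T=\{e\mid\alpha(e)\ge1\},\qquad Z(\nu)=\{e\mid\beta(e)\ge\nu\}\quad(\nu=1,\dots,\lambda_i).$$
Since $r_i>0$, (2.8) shows that $T\supseteq S$ and $T\supseteq Z(1)\supseteq Z(2)\supseteq\cdots$. For $e\in T$ and $j\in J$, (2.8) and (2.5) give
$$r_{[i+1]}\big(\kappa_j\alpha(e)-\lambda_j\beta(e)\big)\ge(\kappa_jr_{[i+1]}-\lambda_jr_{[i]})\alpha(e)=r_j\alpha(e)>0 .$$
By integrality,
$$\alpha(e)\ge(1+\lambda_j\beta(e))/\kappa_j\qquad(e\in T,\ j\in J). \tag{2.9}$$
(These are the sides of Klein's lattice polygon for the continued fraction of $r_0/r_1$.)

The intervals $(\lambda_{j-1},\lambda_{j+1}]$, $j\in J$, partition $(0,\lambda_i]$, and the one indexed by $j$ contains $q_j\kappa_j$ integers. For each integer $\nu$ in it put $d_\nu=\lambda_j/\kappa_j$. By (2.5), the expression $(1+\lambda_j\nu)/\kappa_j$ equals $\kappa_{j-1}$ at $\nu=\lambda_{j-1}$ and $\kappa_{j+1}$ at $\nu=\lambda_{j+1}$. Therefore
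$$1+d_1+\cdots+d_\nu=(1+\lambda_j\nu)/\kappa_j\qquad(\lambda_{j-1}\le\nu\le\lambda_{j+1}).$$
As $\alpha$ and $\beta$ vanish outside $T$, (2.9) now yields
$$\alpha\ge\chi_T+\sum_\nu d_\nu\chi_{Z(\nu)},\qquad\beta=\sum_\nu\chi_{Z(\nu)} .$$

By (F1), choose $x\in C_{[i]}$ attaining $\sigma$ on $T$ and on every $Z(\nu)$, and $y\in C_{[i+1]}$ attaining $\tau$ on every $Z(\nu)$. Since $x\ge0$,
$$\sigma_i(S)\ge\alpha\cdot x-\beta\cdot y\ge\sigma(T)+\sum_{j\in J}\frac1{\kappa_j}\sum_{\lambda_{j-1}<\nu\le\lambda_{j+1}}\big(\lambda_j\sigma(Z(\nu))-\kappa_j\tau(Z(\nu))\big).$$
The inner sum has $q_j\kappa_j$ terms. Taking for $Z_j$ a set $Z(\nu)$ that gives the smallest of them proves (2.6).

The function minimized in (2.6) is submodular in $(T,(Z_j)_{j\in J})$, because $\tau$ is supermodular. Its domain is a ring family on $|J|+1$ copies of $E$. So (F2) applies. $\square$

We now build words by running the Euclidean algorithm backwards. For $1\le i\le m$, call a word *of level $i$* if every $r_{i-1}$-segment ("long") has content in $C_{i-1}$ and every $r_i$-segment ("short") has content in $C_i$. Our aim is a word of level 1.

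The closure of a long segment contains a first and a last multiple of $r_i$, which may coincide. They divide the segment into three possibly empty parts. We call the triple of their contents the *record* of the segment.

The middle part consists of some number $\nu\ge0$ of short segments, so its content $M$ lies in $\nu C_i$. If $\nu\ge2$, (F2) gives an integral vector
$$M'\in\lfloor\nu/2\rfloor C_i\cap(M-\lceil\nu/2\rceil C_i),$$
since this intersection contains $\lfloor\nu/2\rfloor M/\nu$. Rearrange the middle part so that the letters of $M'$ come first, and treat both halves in the same way.

Doing this in every long segment gives a word of level $i$ with the same records, which we call *normalized*. Consider two points of a long segment of a normalized word, each of which is an end of the segment or a multiple of $r_i$. The content between them is computable from the record and its index by $O(\log R)$ applications of (F2).

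**Lemma 3.** There are normalized words $W_1,\dots,W_m$, with $W_i$ of level $i$, such that the $j$-th record of $W_1$ can be computed in time polynomial in $|E|$, $\log R$ and $\log j$.

**Proof:** By Lemma 2, each application of (F2) below takes polynomial time. Since $r_{m-1}=q_mr_m$, the set $C_{m-1}\cap q_mC_m$ contains $r_{m-1}z$, and hence an integral vector $M$. Let $W_m$ be a normalized word all of whose records are $(0,M,0)$.

Suppose that $W_{i+1}$ has been constructed. Write $r=r_i$, $t=r_{i+1}$ and $q=q_i$, so that $0<t<r$. Let $w_j\in C_{i+1}$ be the content of the $j$-th $t$-segment of $W_{i+1}$. By (2.3) and (F2), choose integral vectors
$$u_j\in qC_i\cap(C_{i-1}-w_j),\qquad v_j\in C_i\cap(u_j-(q-1)C_i).$$
Repeated halving, as above, writes $u_j-v_j$ as a sum of $q-1$ integral members of $C_i$.

Consider an $r$-segment $I$ of $W_{i+1}$. The multiples $jt\in I$, say $n$ of them, cut its content into $c_0,\dots,c_n$, where $c_n$ may be zero. Apply Lemma 1 in $C_i$ to these vectors and the corresponding $v_j$. As $I$ varies, this splits every $v_j$ exactly once as $v_j'+v_j''$.

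For every $j$, insert after position $jt$ a string of length $qr$ that consists of

- the letters of $v_j'$,
- then the $q-1$ bases whose sum is $u_j-v_j$, one after another,
- then the letters of $v_j''$.

(On the segment lengths, this is the usual substitution that generates Christoffel words [12].)

The $j$-th $t$-segment, together with the string inserted after it, has length $t+qr=r_{i-1}$ and content $w_j+u_j\in C_{i-1}$. Each $I$, together with its $n$ inserted strings, is a concatenation of the $n+1$ bases provided by Lemma 1 and the $n(q-1)$ bases inserted whole. All of these lie in $C_i$ and so have length $r$. The new word is therefore of level $i$. Let $W_i$ be its normalization.

We show that the $j$-th record of $W_i$ is computable in polynomial time from the records of $W_{i+1}$ numbered $j^*=\lceil jt/r\rceil$ and, if $j^*>1$, $j^*-1$. Before normalization, the $j$-th long segment has four parts, with contents
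$$w_j,\qquad v_j',\qquad u_j-v_j,\qquad v_j''.$$
The second and fourth parts each lie within one $r$-segment, and both ends of the third are multiples of $r$. Old letters keep their positions modulo $r$. Hence the record is determined by these four vectors and by the division of $w_j$ at the multiple of $r$ inside its $t$-segment, if there is one.

Every $t$-segment ending in the $j^*$-th $r$-segment lies within that $r$-segment and its predecessor. Since $W_{i+1}$ is normalized, the two records give the content $w_h$ and the division of any such $t$-segment, and hence $u_h$ and $v_h$. They also give any partial sum of $c_0,\dots,c_n$. Lemma 1 then gives $v_j'$. All choices are made by the fixed algorithms of (F2), so the computations for different $j$ describe the same word.

When $j$ increases by one, $j^*$ increases by at most one. So $N$ consecutive records of $W_i$ require at most $N+1$ consecutive records of $W_{i+1}$. One record of $W_1$ therefore requires at most $i$ records of $W_i$, and $O(m^2)$ records in all. We compute these from level $m$ down to level 1. Their entries are at most $r_0$ and their indices at most $j$, so the total time is polynomial. $\square$

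**Proof of Theorem 2:** Compute the principal partition. By Theorem 1 (c), the blocks can be treated separately. If $a_s=0$ or $b_s=0$, repeat one integral base on the nonzero side.

For any other block, choose $z$ as a vertex of $r_0^{-1}C_0\cap r_1^{-1}C_1$, applying (F2) to $r_1C_0\cap r_0C_1$. Before forming the remainders, replace $C_0$ and $C_1$ by their smallest faces containing $r_0z$ and $r_1z$. Each face is described by a maximal chain of tight sets, found by submodular minimization, and its rank function is the direct sum of the minors along that chain. Let $V_0,V_1$ be the linear spaces parallel to these faces. The vectors $r_0z$ and $r_1z$ lie in the relative interiors of the faces and $z$ is a vertex, so
$$V_0\cap V_1=\{0\}. \tag{2.10}$$

Take $W_1$ from Lemma 3, and let $Q(N)$ be the content of its first $N$ letters. We must compute $Q(N)$ when $N$ is a multiple of $r_0$ or $r_1$.

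For $h=0,1$, let $N_h$ be the largest multiple of $r_h$ not exceeding $N$. One of $N_0,N_1$ equals $N$, and both lie in the closure of one long segment. So $Q(N_0)-Q(N_1)$ is obtained from one record. Since $Q(N_h)$ is a sum of $N_h/r_h$ members of $C_h$,
$$\delta_h=Q(N_h)-N_hz\in V_h .$$
We know $\delta_0-\delta_1$. By (2.10) this determines $\delta_0$ and $\delta_1$ through a linear system, and we obtain $Q(N)$.

For $N=\Lambda=\operatorname{lcm}(r_0,r_1)$ we have $\delta_0=\delta_1=0$, that is, $Q(\Lambda)=\Lambda z$. Replace $W_1$ by the infinite repetition of its first $\Lambda$ letters. This is again a word of level 1, and its values $Q(N)$ are found by reducing $N$ modulo $\Lambda$.

On the block we now have $X_k=Q(ka_s)$ and $Y_k=Q(kb_s)$, and differences give $x_k$ and $y_k$. This proves (ii). The sequences are periodic on each block, with averages $a_sz$ and $b_sz$. Their direct sums are therefore periodic, and the averages form a universal pair by the proof of Theorem 1. $\square$

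## 3. Remarks

Remark 1: Existence alone has a short second proof. Cut $(0,\Lambda]$ at all multiples of $r_0$ and $r_1$, and attach an unknown vector $w_I\ge0$ to each piece $I$. The conditions on the $r_0$-segments define an integral base polyhedron in these unknowns, and so do the conditions on the $r_1$-segments. Both contain the point $w_I=|I|z$, so they have a common integral point. Every piece is the last piece of some segment, and induction from the left gives $w_I(E)=|I|$. Thus the integral point spells one period of a word of level 1. This method is polynomial for matroids, but only pseudo-polynomial for polymatroids.

Remark 2: Long periods are unavoidable even on three elements. Let $a,b\ge2$ be coprime and
$$\begin{aligned}B(\rho_1)&=\{x\ge0\mid x(1)=1,\ x(2)+x(3)=a-1\},\\ B(\rho_2)&=\{y\ge0\mid y(2)=1,\ y(1)+y(3)=b-1\}.\end{aligned}$$
There is one block, with $z=(1/a,\,1/b,\,1-1/a-1/b)$. Since $Y_l(2)=l$, Theorem 1 forces $\lfloor ka/b\rfloor\le X_k(2)\le\lceil ka/b\rceil$. Every period of $(x_k)$ is therefore a multiple of $b$.

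Remark 3: Every universal pair is the limit of $(X_k/k,\,Y_k/k)$ for some universal sequences. Indeed, by (2.2) it has the form (2.1) on each block. Write $z_s$ as a convex combination of vertices, and concatenate the period words of these vertices with the corresponding frequencies. Under the positivity assumption of [14], all nearest pairs and lexico-optimal pairs thus arise as averages of universal sequences. We do not claim that an individual pair $(X_k,Y_l)$ minimizes a strictly convex divergence among integral pairs.

Remark 4: The independence of the parameter $\alpha$, observed in Remark 3 of [14], has an integral analogue. For $e\in E$ and $\nu\ge1$, let $k$ and $l$ be the first indices with $X_k(e)\ge\nu$ and $Y_l(e)\ge\nu$. Award $\gamma^k\eta^l$ if both exist, where $0<\gamma,\eta<1$. The total reward is
$$(1-\gamma)(1-\eta)\sum_{k,l\ge1}\gamma^k\eta^l\,[X_k\wedge Y_l](E).$$
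Since universal sequences exist, they are exactly its maximizers. Sequences that are optimal for one pair of discount factors are therefore optimal for all.

Remark 5: There is no such theorem for three polymatroids. Let $E=\{000,011,101,110\}$, and let the bases of the $i$-th matroid be the pairs that differ in the $i$-th digit. Any two of these matroids have a common base, but the three have none. With multipliers $(1,1,2)$ and $(1,2,1)$, the largest common integral independent vector has size 2. Optimality for both would force the first bases of the three sequences to coincide.

Remark 6: In a multiterminal network with integral capacities, any integral supply base and any integral demand base are realized together by an integral maximal flow (cf. [13]). Suppose that sources and sinks correspond one-to-one, as in [14]. Theorem 2 then gives a periodic schedule of integral maximal flows in which the supply of the first $k$ flows and the demand of the first $l$ flows overlap as much as possible, for all $k$ and $l$.
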